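# Lower bounds for mirror descent in stochastic multi-objective optimization: the cost of suffix averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multi-gradient stochastic mirror descent (MSMD) method of Yang et al. computes each search direction by $S$ steps of entropic mirror descent. It discards a fraction $r$ of the inner iterates and averages the rest. For $S$ of order $K^2$, its stated rate for the squared Pareto stationarity measure after $K$ iterations is $O(1/\sqrt K)$. We prove that this rate cannot be improved for any $r\in(0,1)$ and any number $m\ge3$ of objectives, even for bounded smooth objectives on $\mathbb R^3$ with exact gradients. With the method's fixed step sizes and large $S$, the worst-case error is $\Theta(1/K+S^{-1/4})$, so in this regime error $\varepsilon^2$ costs $\Theta(\varepsilon^{-12})$ samples. The loss comes from the discarded iterates. For $r=0$ we show that $O(\varepsilon^{-4}\ln(1/\varepsilon))$ samples suffice, provided that the sampled gradients are bounded by the projection radius or the projection is omitted. Warm-starting the inner loop is not a remedy: with $r\in(0,1)$, three objectives and a fixed outer step, the worst-case error then stays above a positive constant for all $K$ and all large $S$.

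## 1 Introduction

Multi-objective optimization (MOO) seeks points at which no direction decreases all of several objectives. The steepest descent method of Fliege and Svaiter [2] moves from $x_k$ along $d_k$, the negative of the shortest vector in the convex hull of the gradients. The quantity $\|d_k\|^2$ is the usual measure of Pareto stationarity.

In stochastic multi-objective optimization (SMOO), substituting sampled gradients gives a biased direction. Remedies include growing batches [3], averaged weights [4], gradient tracking [5] and repeated independent sampling [6, 7]. Several methods reach $\mathbb E\|d_k\|^2\le\varepsilon^2$ with $O(\varepsilon^{-4})$ samples [6–9], which is the order of the single-objective lower bound under bounded variance [10].

Yang, Tang, Lv, He and Yang [1] proposed MSMD, which solves the saddle point subproblem for $d_k$ by the stochastic mirror descent method of [11]. It uses one sample per inner step and returns a suffix average of the inner iterates. They state the rate $O(1/\sqrt K)$ for $S=(K+1)^2$ inner steps. Counting all inner samples, this gives complexity $O(\varepsilon^{-12})$.

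There is good reason to suspect that this analysis is loose. It bounds the effect of the direction error on each objective by the Cauchy–Schwarz inequality, which costs a square root. Chen [12] recently removed the same step from the analysis of the method in [3], and improved its rate from $\tilde O(K^{-1/4})$ to $\tilde O(K^{-1})$. The other related results we know do not settle the matter. Hu, Ho and Yu [13] give sufficient conditions for convergence, and Sampaio [14] derives lower bounds from hard single-objective problems.

We show that for MSMD the square root is real. Throughout, inner step sizes are at most one.

First, let $m\ge3$ and let $\tau$ be the sum of the inner step sizes. Suppose that $\tau$ is large and that the discarded and retained iterates each account for a fixed fraction of it. We construct a noiseless problem, depending on the step sizes, on which
$$\|d_k\|^2=\Omega\big(\sqrt{\ln m/\tau}\big)\quad\text{for every }k.$$
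For the fixed step sizes of [1], this is sharp in both $\tau$ and $m$.

Secondly, we show that averaging all inner iterates gives $O(\varepsilon^{-4}\ln(1/\varepsilon))$ samples when the projection is inactive or omitted. The order $\varepsilon^{-4}$ is known for other methods. What is new is that the choice of average alone moves MSMD between the exponents 12 and 4.

Finally, we show that with a warm-started inner loop and a suffix average, the worst-case error does not tend to zero at all.

**Table 1.** Worst-case value of $\frac1K\sum_{k<K}\mathbb E\|d_k\|^2$ for a fixed outer step $\alpha\le1/(4L)$, inner step $\beta/\sqrt S$ and large $S$.

| Inner loop | Restriction | Error | Samples for error $\varepsilon^2$ | Result |
|---|---|---|---|---|
| restarted, $0<r<1$ | $m\ge3$ | $\Theta(1/K+S^{-1/4})$ | $\Theta(\varepsilon^{-12})$ | Corollary 4.4 |
| restarted, $r=0$ | projection inactive or omitted | $O(1/K+\ln S/S)$ | $O(\varepsilon^{-4}\ln\frac1\varepsilon)$ | Theorem 4.5 |
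| warm-started, $0<r<1$ | $m=3$ | $\Theta(1)$ | not attainable for small $\varepsilon$ | Theorem 5.2 |

The mechanism is as follows. During the discarded part of the inner loop, an objective with a large gradient receives an exponentially small weight. During the retained part, the inner iterates drift in a direction that increases this objective, and its weight is too small to correct the drift. If the objectives take turns in this role, the increases cancel all the descent.

Several tools come from earlier work. Prescribing a trajectory and then interpolating an objective follows [15, 16], and we schedule the turns by Blackwell's approachability argument [17]. The long memory of entropic updates is known to be harmful in online learning and in games [18, 19]. The proof for $r=0$ combines the link between entropic weights and the exponential loss [20], a standard change of variables for momentum methods [21], the last-iterate argument of [22], and comparison with uniform weights as in [9].

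Section 2 recalls the setting. Section 3 gives the construction, and Section 4 derives the rates. Section 5 treats preferences, other inner solvers and warm starts.

## 2 Preliminaries

We write $[m]=\{1,\dots,m\}$, $\Delta^m$ for the standard simplex and $\|\cdot\|$ for the Euclidean norm. The all-ones vector is $\mathbf 1$, and $\mathbf 1_I$ is the indicator of $I\subset[m]$. The standard basis of $\mathbb R^3$ is $e_1,e_2,e_3$. For a matrix $J$, $\|J\|_c$ is the largest norm of a column.

### 2.1 Stochastic multi-objective optimization

Let $F=(f_1,\dots,f_m):\mathbb R^n\to\mathbb R^m$, and let $\nabla F(x)\in\mathbb R^{n\times m}$ have the gradients as columns. Fix $L,C_f,M_f>0$.

**Assumption 2.1.** Each $\nabla f_i$ is $L$-Lipschitz, and $f_i(x_0)-\inf f_i\le M_f$. Independent samples $\xi$ give unbiased estimates $\nabla f_i(x;\xi)$ with $\mathbb E\|\nabla f_i(x;\xi)\|^2\le C_f^2$.

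For a matrix $J$ with columns $g_i$, let $\lambda^*$ minimize $\|J\lambda\|$ over $\Delta^m$, and put $d=-J\lambda^*$. Optimality gives
$$\langle g_i,d\rangle\le-\|d\|^2,\qquad i\in[m].\tag{1}$$
We write $d_k$ for this direction at $J=\nabla F(x_k)$.

### 2.2 The MSMD method

We use the explicit updates and the initialization of [1, Section 3]. At $x_k$, the inner loop starts from $y_0=0$ and $\lambda_0=\mathbf 1/m$. With $\hat J_s=\nabla F(x_k;\xi_s)$, it computes
$$y_{s+1}=\Pi\big(y_s-\gamma_s(\hat J_s\lambda_s+y_s)\big),\qquad \lambda_{s+1,i}\propto\lambda_{s,i}\exp\big(\gamma_s(\hat J_s^Ty_s)_i\big),\tag{2}$$
where $\Pi$ projects onto the ball of radius $C_f$. Put $t_s=\sum_{j<s}\gamma_j$ and $\tau=t_{S+1}$. The outer update is
$$x_{k+1}=x_k+\alpha_kD_k,\qquad D_k=\frac1{\tau-t_P}\sum_{s=P}^S\gamma_sy_s .$$
This uses $S$ samples. In proofs we also apply (2) at $s=S$, and we drop the index $k$ when it is fixed.

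We call $(S,P,(\gamma_s))$ a *schedule*, and always assume $0<\gamma_s\le1$. The schedules of [1] have $P=\lceil rS\rceil$ with $r\in(0,1)$, and follow one of two rules:

- the *fixed rule* $\gamma_s=\beta/\sqrt S$;
- the *varying rule* $\gamma_s=\beta/\sqrt s$, for which we set $\gamma_0=\beta$.

In the notation of [1], $\beta=\theta/M_*$, where $M_*^2\ge 2m^2C_f^4$.

**Definition 2.2.** For $q\in(0,\frac12]$, a schedule is *$q$-balanced* if $q\tau\le t_P\le(1-q)\tau$.

As $S\to\infty$, the ratio $t_P/\tau$ tends to $r$ under the fixed rule and to $\sqrt r$ under the varying rule. Both rules are therefore $q$-balanced for large $S$, with $q$ depending only on $r$. Both have $\tau=\Theta(\beta\sqrt S)$.

### 2.3 Smooth extension

**Lemma 2.3** (Whitney; [23, Chapter VI, Theorem 4], after rescaling). There is an absolute constant $W\ge3$ with the following property. Let $G,L'>0$ and $E\subset\mathbb R^3$. Suppose that $\varphi:E\to\mathbb R$ and $g:E\to\mathbb R^3$ satisfy $|\varphi|\le G^2/L'$, $\|g\|\le G$ and, for all $x,x'\in E$,
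$$\|g(x)-g(x')\|\le L'\|x-x'\|,\qquad|\varphi(x')-\varphi(x)-\langle g(x),x'-x\rangle|\le L'\|x-x'\|^2 .$$
Then some differentiable $f:\mathbb R^3\to\mathbb R$ has $f=\varphi$ and $\nabla f=g$ on $E$, satisfies $|f|\le WG^2/L'$ and $\|\nabla f\|\le WG$, and has a $WL'$-Lipschitz gradient.

The cited theorem concerns closed sets, but such data extend to the closure of $E$ by continuity.

## 3 Our Construction

From now on,
$$G=\min\Big\{\frac13,\ \frac{C_f}W,\ \frac{\sqrt{LM_f/2}}W\Big\},\qquad\Lambda=\frac L{6W}.$$
A *bounded instance* is a problem on $\mathbb R^3$ with exact $L$-Lipschitz gradients, $|f_i|\le M_f/2$ and $\|\nabla f_i\|\le C_f$. It satisfies Assumption 2.1.

We first find Jacobians at which MSMD increases a chosen set of objectives. We then arrange these Jacobians in a sequence and realize the sequence by a bounded instance.

**Lemma 3.1.** Suppose that $\hat J_s=J$ for all $s$, $\|J\|_c\le G$ and $\|y_0\|\le G$. Put $u_s=\sum_{j<s}\gamma_jy_j$ and $v_s=-\sum_{j<s}\gamma_jJ\lambda_j$. Then the projection is inactive, and
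$$\|u_s-v_s\|\le1,\qquad\lambda_{s,i}\propto\lambda_{0,i}\exp\langle g_i,u_s\rangle,\qquad D=\frac{u_{S+1}-u_P}{\tau-t_P}.$$

*Proof.* The point projected in (2) is a convex combination of $y_s$ and $-J\lambda_s$, so $\|y_s\|\le G\le C_f$ by induction. Summing the first update gives $y_s-y_0=v_s-u_s$. The other identities follow from the definitions. ∎

Let $m\ge3$, $m_1=\lfloor m/2\rfloor$ and $m_2=m-m_1-1$. Then $m_1\le2m_2$, $m\le3m_1$ and $m\le4m_2$. For a $q$-balanced schedule define
$$a=\frac G2,\quad H=\frac{80}q,\quad h=H+\ln m_2,\quad b=\sqrt{\frac{5(h+e^H)}{q\tau}},\quad\kappa=\frac h{2b\tau},\quad\rho=\sqrt{\frac{a\kappa}{15}}.$$
For fixed $m,q,G$, the numbers $b$, $\kappa$ and $\rho^2$ are constant multiples of $\tau^{-1/2}$. We have $\kappa^2=qh^2/(20(h+e^H)\tau)\ge qhe^{-H}/(40\tau)$ and $h\ge\ln m$. Hence
$$\rho^2\ge c_q\,G\sqrt{\ln m/\tau},\tag{3}$$
where $c_q>0$ depends only on $q$.

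Let $I\subset[m]$ have $m_1$ elements. These indices have type 1. The smallest index outside $I$ has type 3, and the other $m_2$ indices have type 2. With $w=e_1-e_2$ and $z\in[0,1]$, let $J(I,z)$ have the following columns, according to type:
$$g^{(3)}=\rho e_3+z\kappa e_2,\qquad g^{(2)}=g^{(3)}+zb\,e_1,\qquad g^{(1)}=g^{(3)}+za\,w .$$
Every column has third coordinate $\rho$, so $\|d\|\ge\rho$.

**Lemma 3.2.** There are $C\ge5$ and $\bar\tau$, depending only on $m,q,G$, such that the following holds for every $q$-balanced schedule with $\tau\ge\bar\tau$. We have $\rho+\kappa+b\le a/2$, and every $J=J(I,z)$ satisfies $\|J\|_c\le G$. The output $D$ of the inner loop with exact Jacobian $J$ satisfies
$$\|D+\rho e_3\|\le C\rho^2,\qquad\|\rho^{-2}J^TD+\mathbf 1-A\mathbf 1_I\|\le C\rho$$
for a number $A$ with $|A|\le C$. Moreover, $A=0$ if $z=0$, and $A\ge5$ if $z=1$.

*Proof.* The first two claims hold for large $\tau$, so Lemma 3.1 applies. Let $\pi_{l,s}$ be the total weight of type $l$ at step $s$, and put
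$$X_s=zb\sum_{j<s}\gamma_j\pi_{2,j},\qquad Y_s=za\sum_{j<s}\gamma_j\pi_{1,j}.$$
Then $v_s=-t_s(\rho e_3+z\kappa e_2)-X_se_1-Y_sw$. Since $b\le\frac14$ and $\sqrt2a\le\frac14$, Lemma 3.1 gives
$$\frac{\pi_{2,s}}{\pi_{3,s}}=m_2\,e^{-zb(X_s+Y_s)\pm1/4},\qquad\frac{\pi_{1,s}}{\pi_{3,s}}=m_1\,e^{za(z\kappa t_s-X_s-2Y_s)\pm1/4},\tag{4}$$
where $\pm1/4$ denotes a number of absolute value at most $1/4$.

*Step 1: a bound on $Y_s$.* Let $a'=za>0$. Suppose that $Y^*\ge0$ and $z\kappa t_j-X_j\le2Y^*$ for all $j<s$. Put $Z_j=e^{2a'(Y_j-Y^*)}$. Then $Z_0\le1$, and (4) gives $\pi_{1,j}\le m/Z_j$ for $j<s$. Since $e^x-1\le2x$ on $[0,1]$,
$$Z_{j+1}-Z_j\le4a'^2\gamma_j\pi_{1,j}Z_j\le4ma'^2\gamma_j .$$
Using $\ln(1+x)\le\sqrt x$, we obtain
$$Y_s\le Y^*+\frac{\ln(1+4ma'^2\tau)}{2a'}\le Y^*+\sqrt{m\tau}.\tag{5}$$

*Step 2: estimates for all $z$.* The choice $Y^*=\kappa\tau/2$ is always allowed, and $Y_s=0$ if $z=0$. Thus $Y_s$, $X_s\le b\tau$ and $\kappa t_s$ are all $O(\sqrt\tau)$. Since $\tau-t_P\ge q\tau$, it follows that $D=-\rho e_3+O(\rho^2)$.

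Consequently $\langle g^{(3)},D\rangle$ and $\langle g^{(2)},D\rangle$ both equal $-\rho^2+O(\rho^3)$. Also $\langle g^{(1)},D\rangle=\langle g^{(3)},D\rangle+A\rho^2$, where $A=za\langle w,D\rangle/\rho^2=O(1)$. It remains to show that $A\ge5$ when $z=1$.

*Step 3: a lower bound on $X_s$ for $z=1$.* Put $\bar Y=\ln(1+4ma^2\tau)/(2a)$, and take $\tau$ so large that $b\bar Y\le\frac14$. The function $\psi(x)=x+(e^x-1)/m_2$ is convex and increasing, with $\psi(0)=0$ and $\psi(h)\le h+e^H=b^2q\tau/5$. We claim that, for $0\le s\le S+1$,
$$\psi(bX_s)\ge b^2t_s/5\qquad\text{and}\qquad X_s\ge2\kappa t_s.\tag{6}$$
The first inequality implies the second. Indeed, $b^2t_s/5\ge\psi(h)t_s/\tau\ge\psi(ht_s/\tau)$ and $h/\tau=2b\kappa$.

Both inequalities hold at $s=0$. Suppose that they hold up to $s$. Then (5) with $Y^*=0$ gives $Y_s\le\bar Y$. From (4), $\kappa t_s-X_s\le-X_s/2$ and $b\le a/2$, we get
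$$\frac{\pi_{1,s}}{\pi_{2,s}}\le\frac{m_1}{m_2}e^{1/2}\le4,\qquad\frac{\pi_{3,s}}{\pi_{2,s}}\le\frac{2e^{bX_s}}{m_2}.$$
Hence $1/\pi_{2,s}\le5\psi'(bX_s)$. By convexity,
$$\psi(bX_{s+1})\ge\psi(bX_s)+\psi'(bX_s)\,b^2\gamma_s\pi_{2,s}\ge\psi(bX_s)+b^2\gamma_s/5 .$$
This proves (6), and (5) then gives $Y_{S+1}\le\bar Y$.

*Step 4: the retained steps.* For $s\ge P$ we have $t_s\ge q\tau$, so (6) gives $bX_s\ge h$. By (4), $\pi_{2,s}\le2e^{-H}$. Therefore
$$\frac{b\pi_{2,s}}\kappa\le\frac{4e^{-H}b^2\tau}h=\frac{20}q\Big(e^{-H}+\frac1h\Big)\le\frac{40}{qH}=\frac12 .$$
Thus $X_{S+1}-X_P\le\kappa(\tau-t_P)/2$. Since $\langle w,v_s\rangle=\kappa t_s-X_s-2Y_s$, we obtain
$$\langle w,D\rangle\ge\frac\kappa2-\frac{2\bar Y+3}{q\tau}\ge\frac\kappa3$$
for large $\tau$. Hence $A\ge a\kappa/(3\rho^2)=5$. ∎

So at $z=1$ the objectives in $I$ increase, to first order, several times faster than the others decrease. The next lemma uses this to keep all objective values bounded.

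Given $\alpha_k,\rho_k>0$, call a sequence of controls $(I_k,z_k)$, with $|I_k|=m_1$ and $z_k\in[0,1]$, *admissible* if
$$z_0=0,\qquad|z_{k+1}-z_k|\le\frac{\Lambda\alpha_k\rho_k}{2G},\qquad I_k=I_{k-1}\text{ unless }z_k=0 .$$

**Lemma 3.3.** Given $m\ge3$, $C\ge5$ and $\bar\alpha>0$, there is $\epsilon_*>0$ with the following property. Let $\alpha_k\le\bar\alpha$ and $\rho_k\le\epsilon_*$. Suppose that, for all admissible controls, vectors $\varphi_k\in\mathbb R^m$ evolve by
$$\varphi_0=0,\qquad\varphi_{k+1}=\varphi_k+\alpha_k\rho_k^2\,(-\mathbf 1+A_k\mathbf 1_{I_k}+\epsilon_k).$$
Here $A_k$ and $\epsilon_k$ depend only on the controls up to time $k$, with $\|\epsilon_k\|\le\epsilon_*$ and $|A_k|\le C$. Suppose also that $A_k=0$ if $z_k=0$, and $A_k\ge5$ if $z_k=1$. Then some admissible controls give $\|\varphi_k\|\le G^2/(6\Lambda)$ for all $k$.

*Proof.* For a unit vector $\nu\in\mathbb R^m$, let $I(\nu)$ index its $m_1$ smallest coordinates, and put $\chi(\nu)=-\langle\nu,\mathbf 1_{I(\nu)}\rangle$. If both $\langle\nu,\mathbf 1\rangle\le0$ and $\chi(\nu)\le0$, then comparing means forces $\nu=0$. By compactness, there is $\sigma\in(0,1]$ such that $\max\{\langle\nu,\mathbf 1\rangle,\chi(\nu)\}\ge\sigma$ for all unit $\nu$. Comparing means also gives $-\langle\nu,\mathbf 1\rangle\le(m/m_1)\chi(\nu)$.

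Take $\epsilon_*\le\sigma/2$, and call $\alpha_k\rho_k^2$ the *duration* of iteration $k$. Put
$$C_1=(1+C)\sqrt m+1,\qquad T_0=2\epsilon_*(2G/\Lambda+\bar\alpha),\qquad T=4C_1T_0/\sigma .$$
The vector $\varphi_k$ moves by at most $C_1$ per unit of duration.

We proceed in rounds, each starting at $z=0$. Let $\varphi$ be the value at the start of a round, and let $\nu=\varphi/\|\varphi\|$, or any unit vector if $\varphi=0$.

- If $\langle\nu,\mathbf 1\rangle\ge\sigma$, hold $z=0$ until the holding duration first reaches $T$.
- Otherwise set $I=I(\nu)$ and raise $z$ to $1$ as fast as allowed. Hold $z=1$ until the holding duration first reaches $T$. Then lower $z$ to $0$ as fast as allowed.

While holding, $\langle\nu,-\mathbf 1+A_k\mathbf 1_{I_k}\rangle\le-\sigma$. In the second case this follows from $3\chi(\nu)-5\chi(\nu)\le-2\sigma$. Raising and lowering together last at most $T_0$, and so does any single iteration. A round therefore lasts at most $3T$.

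The displacement $\Xi$ over a complete round thus satisfies $\|\Xi\|\le3C_1T$ and $\langle\nu,\Xi\rangle\le C_1T_0-\sigma T/2=-\sigma T/4$. It follows that $\|\varphi+\Xi\|\le\|\varphi\|$ whenever $\|\varphi\|\ge18C_1^2T/\sigma$. By induction,
$$\|\varphi_k\|\le18C_1^2T/\sigma+6C_1T$$
for all $k$, including within a round that never ends. This bound is a constant multiple of $\epsilon_*$, so a small $\epsilon_*$ suffices. ∎

**Lemma 3.4.** Suppose that $x_k\in\mathbb R^3$, $J_k\in\mathbb R^{3\times m}$, $\varphi_k\in\mathbb R^m$ and $\delta_k\ge0$ satisfy, for all $k\ge0$,
$$\|x_{k+1}-x_k+\delta_ke_3\|\le\delta_k/2,\qquad\|J_k\|_c\le G,\qquad\|J_{k+1}-J_k\|_c\le\Lambda\delta_k,$$
$$\varphi_{k+1}=\varphi_k+J_k^T(x_{k+1}-x_k),\qquad\|\varphi_k\|_\infty\le G^2/(6\Lambda).$$
Then some bounded instance has $\nabla F(x_k)=J_k$ for all $k$.

*Proof.* Let $j<k$ and $\Sigma=\sum_{j\le l<k}\delta_l$. The third coordinate decreases by at least $\delta_l/2$ at step $l$, so $\Sigma\le2\|x_k-x_j\|$. Hence $\|J_k-J_j\|_c\le2\Lambda\|x_k-x_j\|$. For $J\in\{J_j,J_k\}$,
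$$\|\varphi_k-\varphi_j-J^T(x_k-x_j)\|_\infty\le\sum_{j\le l<k}\|J_l-J\|_c\|x_{l+1}-x_l\|\le\tfrac32\Lambda\Sigma^2\le6\Lambda\|x_k-x_j\|^2 .$$
Apply Lemma 2.3 to each objective with $L'=6\Lambda=L/W$. The choice of $G$ gives the required bounds. ∎

## 4 Convergence Rates

We now combine these lemmas. The schedule may depend on the outer iteration $k$, and $\tau_k$ denotes its value of $\tau$.

**Theorem 4.1.** Let $m\ge3$, $q\in(0,\frac12]$ and $\bar\alpha>0$. There is $\tau_*$, depending only on $m,q,\bar\alpha,L,C_f,M_f$, with the following property. Fix outer steps $\alpha_k\in(0,\bar\alpha]$ and a sequence of schedules. Suppose that for all $k\ge k_0$ the schedule is $q$-balanced and
$$\tau_*\le\tau_k\le\tau_{k+1}\le(1+\Lambda\alpha_k)\tau_k.\tag{7}$$
Then there is a bounded instance on which MSMD satisfies
$$\|d_k\|^2\ge c_q\,G\sqrt{\frac{\ln m}{\tau_k}}\qquad\text{for all }k\ge k_0 .$$
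In particular, if one $q$-balanced schedule with $\tau\ge\tau_*$ is used throughout, the bound holds at every iteration.

*Proof.* We feed the method matrices $J_k$ of our choice and verify Lemma 3.4 for the resulting points $x_k$. On the instance given by that lemma, MSMD then generates exactly these points.

For $k\ge k_0$, let $J_k=J(I_k,z_k)$, with parameters $\rho_k,\kappa_k,b_k$ computed from $\tau_k$. Put $\delta_k=\alpha_k\rho_k$. Set $\varphi_{k_0}=0$, and define the other $\varphi_k$ by $\varphi_{k+1}-\varphi_k=\alpha_kJ_k^TD_k$. For large $\tau_*$, Lemma 3.2 gives $\|D_k+\rho_ke_3\|\le\rho_k/2$ and the hypotheses of Lemma 3.3, started at $k_0$. Choose the controls from that lemma.

It remains to bound the change of $J_k$. The change of controls moves each column by at most $G|z_{k+1}-z_k|\le\Lambda\delta_k/2$. Since $\rho_k$ is proportional to $\tau_k^{-1/4}$, condition (7) gives $|\rho_{k+1}-\rho_k|\le\Lambda\delta_k/4$. Since $\kappa_k$ and $b_k$ are proportional to $\rho_k^2$, together they change by at most $|\rho_{k+1}-\rho_k|$ when $\tau_*$ is large. Hence $\|J_{k+1}-J_k\|_c\le\Lambda\delta_k$.

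For $k<k_0$, take $J_k=\rho_ke_3\mathbf 1^T$. Then $D_k=-\vartheta_k\rho_ke_3$, where $\vartheta_k\in[0,1]$ depends only on the schedule. Put $\delta_k=\alpha_k\vartheta_k\rho_k$, and define $\rho_k$ backwards from $\rho_{k_0}$ by $\rho_{k+1}=\rho_k+\Lambda\delta_k$. For these $k$,
$$\|\varphi_k\|_\infty\le\sum_{l<k_0}\rho_l\delta_l\le\rho_{k_0}^2/\Lambda\le G^2/(6\Lambda).$$

Lemma 3.4 now applies. For $k\ge k_0$ we have $\|d_k\|\ge\rho_k$, and (3) completes the proof. ∎

Some restriction to long inner loops is necessary. For $S=1$ and exact gradients, MSMD is gradient descent on the mean of the objectives.

The dependence on $K$ comes from an elementary example.

**Lemma 4.2.** Fix $K$ and the outer steps, and put $\varrho^2=\min\{C_f^2,\ LM_f/2,\ M_f/(2\sum_{k<K}\alpha_k)\}$. There is a bounded instance on which, for any schedules, $\|d\|^2\ge\varrho^2/4$ at every point of the convex hull of $x_0,\dots,x_K$.

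*Proof.* Let every $f_i(x)$ equal $\frac{M_f}2\sin\big(2\varrho\langle e_1,x-x_0\rangle/M_f\big)$. Then $\|D_k\|\le\varrho$, so the argument of the sine lies in $[-1,1]$ on the convex hull. There the gradient has norm at least $\varrho\cos1\ge\varrho/2$. ∎

The matching upper bound cannot be quoted directly. The bound in [1, Theorem 4.1] contains the supremum of the entropic Bregman distance over the simplex, which is infinite. The standard argument of [11] repairs it when the sum starts at $s=0$. Put $B=2C_f^2+mC_f^4/2$ and
$$\Phi(\ell)=\ln\Big(\frac1m\sum_ie^{\ell_i}\Big),\qquad\ell_s=\sum_{j<s}\gamma_j\hat J_j^Ty_j .$$
The function $\Phi$ is convex with a 1-Lipschitz gradient, and $\lambda_s=\nabla\Phi(\ell_s)$. With or without the projection, convexity and induction give
$$\mathbb E\|\hat J_s\lambda_s\|^2\le C_f^2,\qquad\mathbb E\|y_s\|^2\le C_f^2,\qquad\mathbb E\|\hat J_s^Ty_s\|^2\le mC_f^2\,\mathbb E\|y_s\|^2.\tag{8}$$

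**Theorem 4.3** (repaired form of [1, Theorems 4.1 and 4.2]). Suppose that Assumption 2.1 holds. For any schedules with $0\le P\le S$, with or without the projection,
$$\mathbb E\|D_k-d_k\|^2\le\mathcal E_k:=\frac{\ln m+C_f^2/2+B\sum_{s=0}^S\gamma_s^2}{\tau-t_P},\tag{9}$$
$$\sum_{k<K}\alpha_k\mathbb E\|d_k\|^2\le M_f+C_f\sum_{k<K}\alpha_k\sqrt{\mathcal E_k}+\frac{LC_f^2}2\sum_{k<K}\alpha_k^2.\tag{10}$$
If $\alpha_k=\alpha\le1/(4L)$, then also
$$\frac1K\sum_{k<K}\mathbb E\|d_k\|^2\le\frac{2M_f}{\alpha K}+\frac{2C_f}K\sum_{k<K}\sqrt{\mathcal E_k}.\tag{11}$$

*Proof.* Condition on $x_k$, and let $V_s=\frac12\|y_s-d\|^2+\mathrm{KL}(\lambda^*\|\lambda_s)$. Then $V_0\le C_f^2/2+\ln m$. The KL term equals $\Phi(\ell_s)-\langle\lambda^*,\ell_s\rangle$ plus a constant. Smoothness of $\Phi$, nonexpansiveness of $\Pi$ and (8) give
$$\mathbb E[V_{s+1}-V_s]\le\gamma_s\mathbb E\big[\langle J\lambda_s+d,y_s\rangle-\langle J\lambda_s+y_s,y_s-d\rangle\big]+B\gamma_s^2 .$$
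By (1), the bracket is at most $-\|y_s-d\|^2$. Summing over $0\le s\le S$ and applying Jensen's inequality proves (9).

By (1) and smoothness,
$$f_1(x_{k+1})\le f_1(x_k)-\alpha_k\|d_k\|^2+\alpha_kC_f\|D_k-d_k\|+\tfrac L2\alpha_k^2\|D_k\|^2 .$$
Summing and using $\mathbb E\|D_k\|^2\le C_f^2$ gives (10). For (11), use instead $\|D_k\|^2\le2\|d_k\|^2+2\|D_k-d_k\|^2$ and $\mathbb E\|D_k-d_k\|^2\le\min\{\mathcal E_k,4C_f^2\}\le2C_f\sqrt{\mathcal E_k}$. ∎

Let $\mathrm{Err}$ be the supremum of $\sum_{k<K}\alpha_k\mathbb E\|d_k\|^2/\sum_{k<K}\alpha_k$ over all problems with $m$ objectives that satisfy Assumption 2.1.

**Corollary 4.4.** Fix $m\ge3$, $r\in(0,1)$ and $\beta\in(0,1]$.

(a) Use the fixed rule and $\alpha_k=\alpha\le1/(4L)$. There is $S_*$ such that, uniformly in $\alpha$, $K\ge1$ and $S\ge S_*$,
$$\mathrm{Err}=\Theta\Big(\min\Big\{1,\frac1{\alpha K}\Big\}+S^{-1/4}\Big).$$
Among these choices of $\alpha,K,S$, the least number $KS$ of samples giving $\mathrm{Err}\le\varepsilon^2$ is $\Theta(\varepsilon^{-12})$.

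(b) Fix $\alpha_k=\alpha\le1/(4L)$, and let $S=(K+1)^2$ or $S=(k+1)^2$. Under the fixed rule, $\mathrm{Err}=\Theta(1/\sqrt K)$. Under the varying rule, $\mathrm{Err}$ is $\Omega(1/\sqrt K)$ and $O(\sqrt{\ln K/K})$.

(c) Let $\alpha_k=\alpha_0/(k+1)$, with $S$ as in (b). Under either rule, $\mathrm{Err}=\Theta(1/\ln K)$.

*Proof.* Under both rules, $\tau-t_P\ge(1-r)\beta\sqrt S$. The sum $\sum_s\gamma_s^2$ is at most $2\beta^2$ under the fixed rule and at most $\beta^2(2+\ln S)$ under the varying rule. The upper bounds follow from Theorem 4.3 and $\|d_k\|\le C_f$.

Theorem 4.1 gives the lower bound $\Omega(S^{-1/4})$ when $S$ does not depend on $k$. If $S=(k+1)^2$ and $\alpha$ is fixed, then $\tau_k$ increases, $\tau_k=\Theta(k)$ and $\tau_{k+1}/\tau_k\to1$. So (7) holds for large $k$, and a single instance has $\|d_k\|^2=\Omega(1/\sqrt k)$. Lemma 4.2 gives the remaining lower bounds. In (a), error $\varepsilon^2$ therefore requires $S=\Omega(\varepsilon^{-8})$ and $K=\Omega(\varepsilon^{-2})$, and these orders suffice. ∎

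Thus none of the four rates in [1, Table 1] can be improved. For the steps in (c), Lemma 4.2 also shows that bounded objectives and averaging of the outer iterates do not help.

For $\beta=\theta/M_*$, the product $B\beta^2$ is bounded in $m$. Under the fixed rule, the last term of (11) is then $O(\sqrt{\ln m/\tau})$ with a constant independent of $m$. So Theorem 4.1 is sharp in $m$ as well.

We now turn to $r=0$, a value excluded in [1].

**Theorem 4.5.** Suppose that Assumption 2.1 holds. Suppose also that the projection is omitted, or that $\|\nabla f_i(x;\xi)\|\le C_f$ almost surely. Let $P=0$, $\gamma_s=\gamma=\beta/\sqrt S$ and $\alpha_k=\alpha\le1/(4L)$. Let $S$ be so large that $\gamma\le1$, $\gamma mC_f^2\le1/10$ and $\tau\ge30$. Then
$$\frac1K\sum_{k<K}\mathbb E\|d_k\|^2\le\frac{5M_f}{\alpha K}+5\eta_S,\qquad\eta_S=\frac{B'(2+\ln(1+\tau))+2C_f^2/\beta^2}S,$$
where $B'=B(1+\beta^2mC_f^2)$.

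*Proof.* Under the almost sure bound the projection is inactive, so we omit it. Condition on $x_k$, and let $\bar g=J\mathbf 1/m$. We will show that
$$\langle\bar g,\mathbb ED\rangle\le-\tfrac15\|d\|^2-\tfrac18\mathbb E\|D\|^2+\eta_S.\tag{12}$$
Since $L\alpha/2\le\frac18$, the theorem then follows by applying the descent lemma to $\frac1m\sum_if_i$ and summing over $k$.

Put $T=S+1$ and $\mu=\gamma mC_f^2/2\le\frac1{20}$. Let $u_s=\gamma\sum_{l<s}y_l$ and $v_s=u_s+y_s$. Then $v_{s+1}=v_s-\gamma\hat J_s\lambda_s$ and $D=u_T/\tau$. Define
$$p_s=\mathbb E\Phi(\ell_s),\qquad n_s=\mathbb E\|y_s\|^2,\qquad E_s=p_s+\tfrac12n_s,\qquad N_{j,s}=\gamma\sum_{j\le l<s}n_l .$$
The process $Z_s=\ell_s-J^Tu_s$ is a martingale, and (8) gives $\frac12\mathbb E\|Z_s-Z_j\|^2\le\mu N_{j,s}$.

*Step 1: an energy inequality.* By smoothness of $\Phi$ and (8),
$$p_{s+1}-p_s\le\gamma\mathbb E\langle J\lambda_s,y_s\rangle+\mu\gamma n_s.\tag{13}$$
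Also $\frac12(n_{s+1}-n_s)\le-\gamma\mathbb E\langle J\lambda_s,y_s\rangle-\gamma n_s+2\gamma^2C_f^2$. Adding these inequalities and summing gives
$$N_{j,s}\le E_j-E_s+B\gamma^2(s-j).\tag{14}$$

*Step 2: a distance inequality.* Fix $j<T$ and a square-integrable vector $\zeta$ determined by $\xi_0,\dots,\xi_{j-1}$. Put $p_\zeta=\mathbb E\Phi(J^T\zeta+Z_j)$. For $s\ge j$, convexity and then smoothness of $\Phi$ give
$$\mathbb E\langle J\lambda_s,u_s-\zeta\rangle\ge p_s-\mathbb E\Phi(J^T\zeta+Z_s)\ge p_s-p_\zeta-\mu N_{j,s}.$$
Expand $\frac12\mathbb E\|v_{s+1}-\zeta\|^2$, use this bound and (13), and sum over $j\le s<T$. This yields
$$\tfrac12\mathbb E\|v_T-\zeta\|^2+\gamma\sum_s(p_s-p_\zeta)+p_T-p_j\le\tfrac12\mathbb E\|v_j-\zeta\|^2+\tfrac12\gamma^2C_f^2(T-j)+\mu\Big(\gamma\sum_sN_{j,s}+N_{j,T}\Big).$$
Substitute $\gamma\sum_sp_s=\gamma\sum_sE_s-\frac12N_{j,T}$. Then apply (14) to every $N$, and use $E_T\ge p_T$. Since $\frac12C_f^2+B(\frac12+\mu+\mu\tau)\le B'$, we obtain
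$$\tfrac12\mathbb E\|v_T-\zeta\|^2+(1+\mu)\,\omega_j(Q_j-E_j)\le\tfrac12\mathbb E\|v_j-\zeta\|^2-\tfrac12n_j+\gamma(T-j)(p_\zeta-E_j+B'\gamma),\tag{15}$$
where
$$\omega_j=\frac{3/2+\mu}{1+\mu}+\gamma(T-j),\qquad Q_j=\frac1{\omega_j}\Big(\gamma\sum_{s=j}^{T-1}E_s+\omega_Tp_T\Big).$$

*Step 3: two choices of $\zeta$.* First take $\zeta=u_j$. Then $v_j-\zeta=y_j$ and $p_\zeta=p_j\le E_j$, so (15) gives $Q_j-E_j\le B'\gamma$. We have $\omega_{j+1}(Q_{j+1}-Q_j)=\gamma(Q_j-E_j)$ and $\omega_T\ge1$. Summing over $j$ gives
$$p_T=Q_T\le Q_0+B'\gamma\,(1+\ln(1+\tau)).\tag{16}$$

Next take $j=0$ and $\zeta=\tau d$. Then $v_0=0$, $E_0=0$, and $p_\zeta\le-\tau\|d\|^2$ by (1). Use (15) and the inequality $\frac12\|v-\zeta\|^2+\frac14\|\zeta\|^2\ge\frac16\|v\|^2$ to get
$$Q_0\le B'\gamma-\frac{\frac16\mathbb E\|v_T\|^2+\frac14\tau^2\|d\|^2}{(1+\mu)\omega_0}.\tag{17}$$
Here $(1+\mu)\omega_0\le1.11\tau$. From $\tau D=v_T-y_T$ we get $\mathbb E\|v_T\|^2\ge\tau^2\mathbb E\|D\|^2/1.1-10C_f^2$.

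Finally, $\Phi(\ell)\ge\frac1m\sum_i\ell_i$, so $p_T\ge\tau\langle\bar g,\mathbb ED\rangle$. Combine this with (16) and (17), and divide by $\tau$. Since $\gamma/\tau\le1/S$ and $\tau^2\ge\beta^2S$, we obtain (12). ∎

Taking $K=\Theta(\varepsilon^{-2})$ and $S=\Theta(\varepsilon^{-2}\ln(1/\varepsilon))$ gives the second row of Table 1. By (9), the full average also keeps the direction guarantee $\mathbb E\|D_k-d_k\|^2=O(1/\sqrt S)$.

## 5 Preferences and Other Variants

### 5.1 MOO problems with preferences

Let $f_0=\sum_iw_if_i$ with $w\in\Delta^m$, and let $\mu\ge0$. The variant in [1, Section 5] adds $\mu\nabla f_0$ to the update of $y_s$ and enlarges the projection ball. Its $d_k$ is the steepest descent direction of the objectives $\tilde f_i=f_i+\mu f_0$.

**Corollary 5.1.** For $m\ge3$, $r\in(0,1)$, fixed $\alpha$, the fixed rule and $S=K^2$, this variant has worst-case error $\Omega(1/\sqrt K)$. The rate in [1, Theorem 5.1] therefore cannot be improved.

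*Proof.* A term common to all exponents does not change the weights. So, while the projection is inactive, the variant is MSMD applied to the $\tilde f_i$. Choose the $\tilde f_i$ by Theorem 4.1 with constants $L/2$, $C_f/2$ and $M_f/2$. Then set $f_i=\tilde f_i-\frac\mu{1+\mu}\sum_jw_j\tilde f_j$. This is a bounded instance, and $f_i+\mu f_0=\tilde f_i$. ∎

### 5.2 Other inner solvers

For $k_0=0$, Theorem 4.1 uses only two facts about the solver. The weights that define $v_s$ are proportional to $\exp\langle g_i,u\rangle$ for some $u$ within distance 1 of $v_s$. And $(\tau-t_P)D$ is within distance 2 of $v_{S+1}-v_P$.

Both facts hold with zero error for exponentiated gradient on $\frac12\|J\lambda\|^2$, with the suffix average of $-J\lambda_s$ as output.

They also hold for mirror-prox [24] with the same geometry, $\gamma_s\le\frac12$, and the suffix average of the midpoints as output. Define $u_s$ and $v_s$ from the midpoints $y_{s+1/2}$ and $\lambda_{s+1/2}$. The recursion
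$$y_{s+1}=(1-\gamma_s+\gamma_s^2)y_s+\gamma_s^2J\lambda_s-\gamma_sJ\lambda_{s+1/2}$$
gives $\|y_s\|\le3G\le\min\{1,C_f\}$, so the projection is inactive. We have $v_s=u_s+y_s$, and $\lambda_{s+1/2}$ corresponds to the point $u_s+\gamma_sy_s$. The lower bound therefore applies to both solvers.

### 5.3 Warm starts

In *warm-started MSMD*, each inner loop after the first starts from the last weights $\lambda_S$ of the previous loop. Its initial direction is either $0$ or the previous $y_S$.

**Theorem 5.2.** Let $m=3$, $q\in(0,\frac12]$ and $\alpha_k=\alpha>0$. There are $c>0$ and $\tau_*$, depending only on $q,\alpha,L,C_f,M_f$, with the following property. For every $q$-balanced schedule with $\tau\ge\tau_*$, used at all iterations, there is a bounded instance on which warm-started MSMD has $\|d_k\|^2\ge c$ for all $k$.

*Proof.* Put $R=10/q$ and $\rho=G\delta/(2R)$, where $\delta>0$ is small and does not depend on the schedule. Constants in $O(\cdot)$ depend only on $q$. Terms $o(1)$ vanish as $\tau\to\infty$ with $\delta$ fixed, uniformly in $k$ and in the controls.

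Consider admissible controls with $\rho_k=\rho$ and $I_k=\{i\}$. We use Jacobians with columns
$$g_l=\rho\big((1+\eta_l)e_3+b_le_1\big),\qquad l\in[3].$$
At inner step $s$, write $t=t_s/\tau$ and $U=u_s/(\rho\tau)$. By Lemma 3.1, $U=v_s/(\rho\tau)+o(1)$. The weights are proportional to $\exp(\rho^2\tau\Theta_l)$, where
$$\Theta=\Theta^k+U_3\,\eta+U_1\,b .$$
Here $\Theta^0=0$, and $\Theta^{k+1}$ is the value of $\Theta$ at step $S$.

Define a target $\hat\Theta^{k+1}$ with entry $-200R\delta$ at $i$. Its other two entries are $(-1)^k\delta$ and $-(-1)^k\delta$, in the order of their indices. We maintain the following invariant: entry $i$ of $\Theta^{k+1}$ is within $100R\delta$ of its target, and the other two entries are within $11\delta^2$ of theirs.

*Case $z_k=0$.* Take $b=0$ and $\eta=\vartheta(\Theta^k-\hat\Theta^{k+1})$ with $\vartheta\in[\frac12,2]$. Then $\eta=O(\delta)$, so $U_3=-1+O(\delta)+o(1)$ at step $S$. This value is continuous in $\vartheta$, so some $\vartheta$ gives $\vartheta U_3=-1$. With this choice, $\Theta^{k+1}=\hat\Theta^{k+1}$.

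*Case $z_k>0$.* Now $I_k=I_{k-1}$. Let $j$ and $j'$ be the indices whose previous targets were $\delta$ and $-\delta$. Take
$$\eta=\Theta^k-\hat\Theta^{k+1},\qquad b_j=\delta,\qquad b_{j'}=-\delta,\qquad b_i=z_kR/\delta .$$
Then $|\eta_j|,|\eta_{j'}|\le3\delta$ and $|\eta_i|\le100R\delta$. Moreover,
$$\Theta=(1-t)\Theta^k+t\hat\Theta^{k+1}+(U_3+t)\eta+U_1b.\tag{18}$$

We show by induction on $s$ that $\Theta_i$ stays at least $\delta$ below the largest entry of $\Theta$. Suppose that this holds at all earlier steps. Then objective $i$ has had weight $o(1)$, so $|U_3+t|\le3\delta+o(1)$ and $|U_1|\le\delta+o(1)$. The last two terms of (18) thus contribute at most $10\delta^2+o(1)$ to entries $j$ and $j'$. It follows that $\Theta_j$ and $-\Theta_{j'}$ are both within $22\delta^2$ of $(1-2t)\delta$.

Hence, at the earlier steps, $j$ has weight $1-o(1)$ when $t\le\frac12-12\delta$, and $j'$ has weight $1-o(1)$ when $t\ge\frac12+12\delta$. Summing the increments of $U_1$ gives
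$$\big|U_1+\delta\min\{t,1-t\}\big|\le49\delta^2.\tag{19}$$
By (18),
$$\Theta_i\le-100R\delta+400R\delta^2+49R\delta\le-50R\delta,$$
while $\max\{\Theta_j,\Theta_{j'}\}\ge-22\delta^2$. This completes the induction. At step $S$ we have $t=1-o(1)$, so (18) and the same estimates restore the invariant.

*Conclusion.* In both cases $D_k/\rho=-e_3+O(\delta)+o(1)$. In the second case, (19) at $s=P$ and $s=S+1$ gives $\langle e_1,D_k\rangle/\rho\in[q\delta/2,2\delta]$ for small $\delta$. Therefore, in both cases,
$$\rho^{-2}J_k^TD_k=-\mathbf 1+A_k\mathbf 1_{I_k}+O(\delta)+o(1),\qquad5z_k\le A_k\le2Rz_k .$$
For small $\delta$ we also have $\|J_k\|_c\le G$ and
$$\|J_{k+1}-J_k\|_c\le O(\delta)\rho+\tfrac G2|z_{k+1}-z_k|\le\Lambda\alpha\rho .$$
Fix $\delta$ small, and then take $\tau_*$ large. Lemma 3.3 applies with $C=2R$, and Lemma 3.4 applies with $\delta_k=\alpha\rho$. On the resulting instance, every gradient at every iterate has third coordinate at least $\rho/2$. The theorem follows with $c=\rho^2/4$. ∎

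The proof of [1, Theorem 4.1] does not use the starting point of the inner loop. Theorem 5.2 shows that any correct proof must use it, as the proof of Theorem 4.3 does.

## 6 Conclusion

For at least three objectives, fixed step sizes and long inner loops, MSMD with a suffix average has worst-case error $\Theta(1/K+S^{-1/4})$. The lower bound needs no gradient noise, so variance reduction cannot remove it. With the projection inactive or omitted, the full average lowers the error to $O(1/K+\ln S/S)$. A warm start combined with a suffix average can prevent convergence altogether.

The lower bounds concern MSMD and the variants in Section 5, not all algorithms. The instances are nonconvex and depend on the step sizes. We have not optimized the constants: $c_q$ is very small and $\tau_*$ is very large. The exact rates for two objectives and for convex objectives remain open, as does the need for the logarithms in Corollary 4.4(b) and Theorem 4.5.
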